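\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HL}{$(\mathcal{H}^{\Lambda})$}
\newcommand{\Hf}{$(\mathcal{H}^{f})$}
\newcommand{\HR}{$(\mathcal{H}^{\mathcal{R}})$}
\newcommand{\claim}[2]{\par\smallskip\noindent\emph{Claim #1: #2}\par\noindent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\title{An Eigenvalue Criterion for Uniqueness in Plane Coulomb Friction\\ with Closed Contact and Long Memory}
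\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the state- and history-dependent sweeping process that describes a plane elastic or viscoelastic body under the pointwise Coulomb law. The body stays in contact with a foundation along smooth closed curves, it is homogeneous and isotropic near these curves, and its memory is given by a scalar kernel. To the body and the friction coefficient $\mu$ we attach a generalized principal eigenvalue $\ell(\mu)$. If $\ell(\mu)>0$, then every admissible load and initial state give at most one finite-energy quasistatic evolution. If $\ell(\mu)<0$, then some load, Lipschitz in time and applied on the contact curves, gives two evolutions from the unloaded state. The case $\ell(\mu)=0$ is left open. As applications, we compute the critical friction coefficient for a circular pin in the limit of a large plate, and we exhibit a homogeneous isotropic body for which uniqueness fails for every $\mu>0$.
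\end{abstract}

\section{Introduction}

Dry friction is one of the problems for which Moreau devised the sweeping process \cite{Moreau}. When the friction bound is prescribed, the quasistatic evolution of a linearly elastic body in bilateral contact is driven by a given convex moving set, and uniqueness follows from monotonicity. Godoy, Torres-Valdebenito and Vilches \cite{GTV} treated a viscoelastic body with long memory by adding a history-dependent perturbation to this process. In the same work they proved existence, but not uniqueness, when the moving set depends on the state.

These two lines meet in Coulomb's law, where the friction bound is $\mu$ times the unknown contact pressure. The moving set then depends on the state through an operator of the same order as the elastic one. The uniqueness theorems for state- or history-dependent processes in \cite{BKS,MR,Betz} require smoothness of the constraint or a unidirectional structure, and do not cover this situation.

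For the quasistatic Signorini--Coulomb problem, existence is known for small $\mu$ \cite{Andersson,RC}. In the plane, Ballard and Iurlano studied the solvability of the incremental problem \cite{BI1} and the appearance of jumps in time \cite{BI2}. For the static problem, Hild found multiple solutions for large $\mu$ \cite{Hild}, and Renard gave a uniqueness criterion that involves the solution itself \cite{Renard}. For a system with finitely many degrees of freedom, Ballard showed that an arbitrarily small $\mu$ does not ensure uniqueness of the evolution \cite{Ballard}. As far as we know, it was not known whether small friction ensures uniqueness of the evolution of a bounded plane continuum, even when the contact stays closed, nor what the critical coefficient should be.

In this paper we address both questions for closed contact. We take the model of \cite[Section~7]{GTV} in the plane, with Coulomb's law in place of the prescribed bound. We assume that the contact zone consists of smooth closed boundary curves, that the material is homogeneous and isotropic near them, and that the relaxation operator is a scalar $W^{1,1}$ function of time, possibly zero, times the elasticity operator. Let $\Lambda\xi$ and $\Pi\xi$ be the shear traction and the pressure produced by a slip $\xi$. Let $\Lambda^\flat_\theta$ be obtained from $\Lambda+\theta\Pi$ by changing the sign of its kernel wherever that kernel is positive, and put
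\[
\ell(\mu):=\sup_{\psi>0}\ \min_{x,\ \theta=\pm\mu}\ \frac{\Lambda_\theta^\flat\psi(x)}{\psi(x)} .
\]
Our main result, Theorem~\ref{thm:main}, is the following alternative.
\begin{itemize}
\item If $\ell(\mu)>0$, there is at most one solution with closed contact in the energy class $W^{1,1}(0,T;H^1)$. No further regularity of the solution is assumed.
\item If $\ell(\mu)<0$, there is a load, applied on the contact curves, for which two solutions leave the unloaded state. Both have strictly positive pressure for $t>0$, so they also solve the unilateral Signorini--Coulomb problem.
\end{itemize}
The criterion does not depend on the memory kernel. For a circular pin in a large clamped plate, with Lam\'e constants $\lambda$ and $G$, the threshold tends to the positive root of
\[
\mu\arsinh\mu-\sqrt{1+\mu^2}=\frac{\pi G}{2(\lambda+2G)},
\]
which exceeds $3/2$ (Corollary~\ref{cor:pin}). In contrast, for every homogeneous isotropic material there is a fixed body, bounded by three circles, for which uniqueness fails for \emph{every} $\mu>0$ (Corollary~\ref{cor:zero}). We do not treat the case $\ell(\mu)=0$, existence for general loads, or uniqueness when the contact may open.

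The reason for the criterion is the following. To leading order, $\Lambda$ is a half-Laplacian and $\Pi$ is a derivative, a feature of isotropic elasticity that is also central in \cite{BI1}. Thus friction acts as a drift whose sign is the direction of slip. A drift is compatible with the maximum principle, and this gives uniqueness. On the other hand, a point is invisible to a half-Laplacian with a smooth drift, but becomes visible when the drift changes sign abruptly there, however small the drift is. Tiny sticking zones can therefore store a slip profile and give it back later. Iterations that may use outdated values are the chaotic relaxations of Chazan and Miranker \cite{CM}, whose stability is decided by the absolute values of the off-diagonal entries.

The operator $\Lambda_\theta^\flat$ is the analogue of their comparison matrix, and a similar condition gives uniqueness for oblique reflection in an orthant (see \cite{HR,DI}). The definition of $\ell$ follows \cite{BNV}. The idea of obtaining two solutions from a growing cycle, repeated on shrinking time intervals, is classical (see \cite{BEK,Ballard}).

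Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:hyp} states the hypotheses and the abstract sweeping process. We prove uniqueness in Section~\ref{sec:uniq} and nonuniqueness in Section~\ref{sec:non}. The last section applies both results to the contact problem and works out the two examples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $I:=[0,T]$ and $\Sigma$ is a finite disjoint union of smooth closed oriented curves, parametrized by arc length. We write $\partial v=v'$ for the derivative along $\Sigma$, and $|D|:=(-\partial^2)^{1/2}$ on each component. The arc length distance is $d(x,y)$, with $d(x,y):=1$ for points on different components. For a finite set $Z\subset\Sigma$ we put $d_Z:=\min_{z\in Z}d(\cdot,z)$ and $Z_\rho:=\{d_Z\le\rho\}$. Convolution in arc length with a smooth nonnegative mollifier is denoted by $J_\varepsilon$. It commutes with $\partial$ and $|D|$.

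We set $X:=H^{1/2}(\Sigma)$, with duality pairing $\langle\cdot,\cdot\rangle$. This space embeds in $L^p(\Sigma)$ for every $p<\infty$, and the maps $v\mapsto v^\pm:=\max\{\pm v,0\}$ are continuous on $X$. For $P\in X^*$, the inequality $P\ge0$ means that $\langle P,v\rangle\ge0$ whenever $v\ge 0$.

\subsection{Pseudodifferential Tools}

All operators below map real functions to real functions. For smooth $v$ one has
\[
|D|v(x)=\mathrm{p.v.}\int_\Sigma\Big(\frac{1}{\pi d(x,y)^2}+O(1)\Big)(v(x)-v(y))\,dy.
\]
We use the following standard facts (see, e.g., \cite{SV,Taylor}).

\begin{proposition}\label{prop:pdo}
Let $A$ be a classical pseudodifferential operator on $\Sigma$. Its kernel $A(x,y)$ is smooth off the diagonal.
\begin{enumerate}
\item[(a)] If $A$ has order $0$, then it is bounded on every $H^s$ and on $L^p$ for $1<p<\infty$. Moreover, $A(x,y)=O(1/d(x,y))$, and for H\"older continuous $v$,
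\[
Av(x)=v(x)\,A1(x)+\int_\Sigma A(x,y)(v(y)-v(x))\,dy.
\]
In particular, $A$ is bounded from $C^\alpha(\Sigma)$ to $C(\Sigma)$ for every $\alpha>0$.
\item[(b)] Let $A$ have order $1$ and principal symbol $a(x)|k|+ib(x)k$, with $a>0$. Then $A+\omega$ is coercive on $X$ for large $\omega$, and its inverse is classical of order $-1$, with kernel
\[
\frac{a(x)}{\pi(a(x)^2+b(x)^2)}\log\frac1{d(x,y)}+O(1).
\]
Moreover, $-A$ generates an analytic semigroup on every $H^s$, with domain $H^{s+1}$. This semigroup is quasi-contractive on $L^2$, and $e^{-tA}$ maps $L^2$ boundedly into every $H^s$ for $t>0$.
\end{enumerate}
\end{proposition}

\subsection{Variational Tools}

A bounded coercive linear operator $L\colon X\to X^*$, not necessarily symmetric, is called \emph{$T$-monotone} if $\langle Lv^-,v^+\rangle\le0$ for all $v\in X$. In that case
\begin{equation}\label{eq:wmp}
\langle Lv,v^+\rangle\le0\quad\Longrightarrow\quad v\le0.
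\end{equation}
The next lemma is a maximum principle for rate-independent evolutions. Its first step is the Lewy--Stampacchia inequality, whose usual proof (see \cite{Rodrigues}) we recall.

\begin{lemma}\label{lem:barrier}
Let $L$ be $T$-monotone and let $z\in W^{1,1}(t_0,t_1;X)$ satisfy $z(t_0)\le0$. Suppose that for a.e.\ $t$ there is $P(t)\in X^*$ such that
\[
P(t)\ge0,\qquad Lz(t)\le P(t),\qquad \langle P(t),\dot z(t)^+\rangle=0.
\]
Then $z(t)\le0$ for all $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
Let $R(t)\ge z(t)$ solve the obstacle problem $\langle LR(t),\zeta-R(t)\rangle\ge0$ for all $\zeta\ge z(t)$. By Stampacchia's theorem the solution exists and is a Lipschitz function of the obstacle, so $R\in W^{1,1}(t_0,t_1;X)$. With $e:=R-z\ge0$ we have $LR\ge0$ and $\langle LR,e\rangle=0$. The choice $\zeta=\min\{R(t_0),0\}$ and \eqref{eq:wmp} give $R(t_0)\le0$. It thus suffices to prove that $\dot R\le0$ a.e. Fix an interior time $t$ at which $R$ and $z$ are differentiable and the hypothesis holds.

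First, $LR\le P$ at time $t$. Indeed, let $y\le R$ satisfy $\langle Ly-P,\zeta-y\rangle\ge0$ for all $\zeta\le R$. Then $Ly\le P$. Taking $\zeta=\max\{y,z\}$ and using $Lz\le P$, we get $\langle L(z-y),(z-y)^+\rangle\le0$, so $y\ge z$. Hence $\langle LR,R-y\rangle\le0$, while $\langle Ly,R-y\rangle\ge\langle P,R-y\rangle\ge0$. By coercivity, $y=R$.

Next, the nonnegative function $s\mapsto\langle LR(t),e(s)\rangle$ vanishes at $t$ and is differentiable there. Therefore
\[
\langle LR(t),|e(s)-e(t)|\rangle\le\langle LR(t),e(s)+e(t)\rangle=o(|s-t|),
\]
so $\langle LR(t),|\dot e(t)|\rangle=0$. It follows that
\[
0\le\langle LR(t),\dot R(t)^+\rangle\le\langle LR(t),\dot z(t)^+\rangle\le\langle P(t),\dot z(t)^+\rangle=0.
\]
Thus the nonnegative function $s\mapsto\langle LR(s),\dot R(t)^+\rangle$ also vanishes at $t$. Its derivative $\langle L\dot R(t),\dot R(t)^+\rangle$ is then zero, and \eqref{eq:wmp} gives $\dot R(t)\le0$.
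\end{proof}

\section{Technical Assumptions}\label{sec:hyp}

We fix a friction coefficient $\mu>0$ and list the hypotheses of the abstract results. They are verified for the contact problem in Section~\ref{sec:app}.

\begin{enumerate}
\item[\HL] There are constants $a,b>0$ and classical operators $\Lambda^0,\Pi^0$ of order $0$ such that
\[
\Lambda=a|D|+\Lambda^0,\qquad \Pi=b\,\partial+\Pi^0.
\]
Moreover, $\Lambda\colon X\to X^*$ is symmetric and coercive.
\item[\Hf] The functions $f_+$ and $f_-$ belong to $W^{1,1}(I;L^p(\Sigma))$ for every $p<\infty$.
\item[\HR] There is $r\in W^{1,1}(I;\R)$ such that
\[
\cR\xi(t)=\frac{d}{dt}(r*\xi)(t)=r(0)\xi(t)+\int_0^t\dot r(t-s)\xi(s)\,ds.
\]
\end{enumerate}

We write $\Lambda_\theta:=\Lambda+\theta\Pi$, where $\theta$ is a number or a smooth function on $\Sigma$. The problem is to find $\xi\in W^{1,1}(I;X)$ with $\xi(0)=\xi_0$ such that, for a.e.\ $t\in I$,
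\begin{equation}\label{eq:SP}
\left\{
\begin{aligned}
&P:=\Lambda_\mu\xi-f_+\ge0,\qquad Q:=f_--\Lambda_{-\mu}\xi\ge0,\\
&\langle P,(\dot\xi+\cR\xi)^+\rangle=\langle Q,(\dot\xi+\cR\xi)^-\rangle=0.
\end{aligned}
\right.
\end{equation}
By continuity, the first line then holds for all $t$. To recognize a sweeping process, give $X$ the inner product $\langle\Lambda\cdot,\cdot\rangle$ and set
\[
C(t,\xi):=\{\zeta\in X: f_+(t)-\mu\Pi\xi\le\Lambda\zeta\le f_-(t)+\mu\Pi\xi\}.
\]
If $\xi\in C(t,\xi)$, the Hahn--Banach theorem shows that the infimum of $\langle\Lambda(\zeta-\xi),v\rangle$ over $\zeta\in C(t,\xi)$ equals $-\langle P,v^+\rangle-\langle Q,v^-\rangle$. Hence \eqref{eq:SP} is the inclusion
\[
\dot\xi(t)\in-N_{C(t,\xi(t))}(\xi(t))-\cR\xi(t),
\]
which has the form considered in \cite[Section~5]{GTV}.

For $\theta\in\R$, let $K_\theta(x,y)$ be the kernel of $\Lambda_\theta$ off the diagonal. It is affine in $\theta$, and $K_\theta=-a/(\pi d^2)+O(1/d)$. We fix $d_0\in\,]0,1[$, smaller than a quarter of the length of each component, such that $K_\theta\le-a/(2\pi d^2)$ for $0<d\le d_0$ and $|\theta|\le\mu$. In particular, $K_\theta^+$ is Lipschitz on $\Sigma\times\Sigma$. Define
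\[
F_\theta v(x):=\int_\Sigma K_\theta^+(x,y)v(y)\,dy,\qquad \Lambda_\theta^\flat:=\Lambda_\theta-2F_\theta .
\]
The kernel of $\Lambda^\flat_\theta$ off the diagonal is $-|K_\theta|$. Our criterion is the sign of
\begin{equation}\label{eq:ell}
\ell(\mu):=\sup_{\psi\in C^\infty(\Sigma),\ \psi>0}\ \ \min_{x\in\Sigma,\ \theta=\pm\mu}\ \frac{\Lambda_\theta^\flat\psi(x)}{\psi(x)}.
\end{equation}
Since $\theta\mapsto\Lambda_\theta^\flat\psi(x)$ is concave, $\ell$ is nonincreasing on $[0,\infty[$.

For pointwise arguments we use the operator
\[
\cM_\theta v(x):=\theta b\,v'(x)+\mathrm{p.v.}\int_\Sigma K^-_\theta(x,y)(v(x)-v(y))\,dy,
\]
where $\theta$ is evaluated at $x$ if it is a function. Both $\cM_\theta v(x)$ and $\Lambda_\theta v(x)$ make sense for every $v\in L^1(\Sigma)$ that is of class $H^2$ near $x$. The operator $\cM_\theta$ annihilates constants. For such functions and $|\theta|\le\mu$,
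\begin{gather}
|\Lambda_\theta v(x)-\cM_\theta v(x)|\le C_0\big(|v(x)|+\|v\|_{L^1}\big),\label{eq:lower}\\
v\le \bar v\ \text{ and }\ v(x)=\bar v(x)\quad\Longrightarrow\quad\cM_\theta v(x)\ge\cM_\theta \bar v(x).\label{eq:touch}
\end{gather}

\section{Uniqueness for the State-Dependent Sweeping Process}\label{sec:uniq}

In this section we assume \HL. We set $L_\pm:=\Lambda_{\pm\mu}-F_{\pm\mu}+\omega$, where $\omega>0$ is so large that both operators are coercive and $L_\pm1\ge1$. They are $T$-monotone. Indeed, their kernels are nonpositive off the diagonal, so
\[
\langle L_\pm(v+\varepsilon)^-,(v-\varepsilon)^+\rangle\le0
\]
for smooth $v$ and $\varepsilon>0$, and the general case follows by continuity. We also fix $p>2$ such that $\mu b\tan(\pi/p)\le a/2$.

We begin with a common supersolution of $L_+$ and $L_-$. It comes from the classical device of taking a small power of a holomorphic function with positive real part.

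\begin{lemma}\label{lem:super}
For every nonnegative $\eta\in L^p(\Sigma)$ there is $\Psi\in H^1(\Sigma)$ such that $L_\pm\Psi\ge\eta$ and $0\le\Psi\le C\|\eta\|_{L^p}$, where $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Identify each component with a circle. Let $\Phi$ be the function in the Hardy space $H^2$ of the disc whose real part has boundary values $\eta^{p/2}$ and which is real at the center. Write the boundary values of $\Phi^{2/p}$ as $\sigma+i\tilde\sigma$. Then $\tilde\sigma$ is the conjugate function of $\sigma$. Since $|\arg\Phi|\le\pi/2$,
\[
|\tilde\sigma|\le\tan(\pi/p)\,\sigma,\qquad \sigma\ge\cos(\pi/p)\,\eta,\qquad\|\sigma\|_{L^p}\le C\|\eta\|_{L^p}.
\]
Let $\Psi_0$ have mean zero on each component and satisfy $\Psi_0'=-\tilde\sigma$. Then $|D|\Psi_0$ equals $\sigma$ minus its mean. The operator $L_\pm-(a|D|\pm\mu b\,\partial)$ maps $H^1$ boundedly into $L^\infty$. Hence
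\[
L_\pm\Psi_0\ge\tfrac a2\sigma-C\|\eta\|_{L^p}\quad\text{and}\quad\|\Psi_0\|_\infty\le C\|\eta\|_{L^p}.
\]
It remains to multiply $\Psi_0$ by $2/(a\cos(\pi/p))$ and to add a large multiple of the constant $\|\eta\|_{L^p}$.
\end{proof}

In the following comparison principle the two functions are advanced in turn. In this way only one of the operators $L_+$ and $L_-$ is needed at each step.

\begin{proposition}\label{prop:comp}
Let $I'=[t_0,t_*]$. For $i=1,2$, let $v_i\in W^{1,1}(I';X)$ and $g_i,h_i\in W^{1,1}(I';L^p(\Sigma))$ satisfy
\[
P_i:=L_+v_i-g_i\ge0,\qquad Q_i:=h_i-L_-v_i\ge0\qquad\text{on } I'.
\]
Assume that $\langle P_1,\dot v_1^+\rangle=\langle Q_2,\dot v_2^-\rangle=0$ a.e., that $g_1\le g_2$ and $h_1\le h_2$, and that $v_1(t_0)\le v_2(t_0)$. Then $v_1\le v_2$ on $I'$.
\end{proposition}

\begin{proof}
Take a partition $t_0<t_1<\dots<t_n$ of $I'$, put
\[
\eta:=\max_j\int_{t_j}^{t_{j+1}}\big(|\dot g_1|+|\dot h_1|\big)\,dt\in L^p(\Sigma),
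\]
and let $\Psi$ be given by Lemma~\ref{lem:super}. We show by induction that $v_1(t_j)\le v_2(t_j)+\Psi$. This holds for $j=0$.

Assume it for $j$, and set $z(t):=v_1(t)-v_2(t_j)-\Psi$ on $[t_j,t_{j+1}]$. Then $z(t_j)\le0$, $\dot z=\dot v_1$, and
\[
L_+z(t)=P_1(t)+g_1(t)-P_2(t_j)-g_2(t_j)-L_+\Psi\le P_1(t).
\]
Lemma~\ref{lem:barrier} gives $v_1(t_{j+1})\le v_2(t_j)+\Psi$. Now set $\hat z(t):=v_1(t_{j+1})-v_2(t)-\Psi$ on the same interval. Then $\hat z(t_j)\le0$, the derivative of $\hat z$ has positive part $\dot v_2^-$, and
\[
L_-\hat z(t)=h_1(t_{j+1})-Q_1(t_{j+1})-h_2(t)+Q_2(t)-L_-\Psi\le Q_2(t).
\]
A second application of Lemma~\ref{lem:barrier} gives $\hat z(t_{j+1})\le0$, which completes the induction.

As the mesh tends to zero, $\|\eta\|_{L^p}\to0$ by dominated convergence, so $\|\Psi\|_\infty\to0$. Since any given time can be included in the partitions, the result follows.
\end{proof}

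We can now prove the first half of the criterion.

\begin{theorem}\label{thm:uniq}
Assume \HL, \Hf\ and \HR. If $\ell(\mu)>0$, then for every $\xi_0\in X$ problem \eqref{eq:SP} has at most one solution.
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2$ be two solutions, and put $w:=\xi_1-\xi_2$ and $s_i:=\dot\xi_i+\cR\xi_i$.

\claim{1}{Each $\xi_i(t)$ is continuous on $\Sigma$, and $\sup_{t\in I}\|\xi_i(t)\|_\infty<\infty$.}
The inequality $P+Q\ge0$ reads
\[
b\,\xi_i'\ge-\Pi^0\xi_i+\frac{f_+-f_-}{2\mu},
\]
and the right-hand side is bounded in $L^2$, uniformly in $t$. Since $\xi_i'$ has mean zero on each component, it is a measure of uniformly bounded mass. Finally, a function of bounded variation that belongs to $H^{1/2}$ has no jumps. This proves the claim.

\smallskip
Since $\ell(\mu)>0$, there is a smooth $\psi\ge1$ with $\Lambda^\flat_{\pm\mu}\psi>0$. As $L_\pm=\Lambda^\flat_{\pm\mu}+\omega+F_{\pm\mu}$, there is $q\in\,]0,1[$ such that
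\begin{equation}\label{eq:q}
0\le(\omega+F_{\pm\mu})\psi\le q\,L_\pm\psi.
\end{equation}
Let $t_0$ be the largest time such that $w=0$ on $[0,t_0]$, and suppose that $t_0<T$. For small $\delta>0$, set $I':=[t_0,t_0+\delta]$ and $M:=\sup_{I'\times\Sigma}|w|/\psi$. By Claim~1, $M$ is finite.

\claim{2}{$M\le(q+C\delta)M$, with $C$ independent of $\delta$.}
Put $y:=r*J_\varepsilon\xi_1$ and $e_i:=\cR\xi_i-\dot y$, and let
\[
E(t):=\int_{t_0}^t\big(\|e_1\|_\infty+\|e_2\|_\infty\big)\,ds.
\]
We have $e_1=\cR(\xi_1-J_\varepsilon\xi_1)$ and $e_2=e_1-\cR w$. By Claim~1 and dominated convergence, $E\le C\delta M+o(1)$ on $I'$ as $\varepsilon\to0$. Define
\[
v_1:=\xi_1+y-(E+qM)\psi,\qquad v_2:=\xi_2+y+E\psi.
\]
Then $v_1(t_0)\le v_2(t_0)$, and $\psi\ge1$ gives $\dot v_1\le s_1$ and $\dot v_2\ge s_2$. Let $P_i,Q_i$ be associated with $\xi_i$ by \eqref{eq:SP}. It follows that $\langle P_1,\dot v_1^+\rangle=\langle Q_2,\dot v_2^-\rangle=0$. Moreover, $P_i=L_+v_i-g_i$ and $Q_i=h_i-L_-v_i$, where
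\[
g_i:=f_++(\omega-F_\mu)\xi_i+L_+(v_i-\xi_i),\qquad h_i:=f_-+(\omega-F_{-\mu})\xi_i+L_-(v_i-\xi_i).
\]
These functions belong to $W^{1,1}(I';L^p)$, because $v_i-\xi_i$ is smooth in space. By \eqref{eq:q},
\[
g_1-g_2=(\omega-F_\mu)w-(2E+qM)L_+\psi\le M(\omega+F_\mu)\psi-qML_+\psi\le0,
\]
and likewise $h_1\le h_2$. Proposition~\ref{prop:comp} yields $w\le(2E+qM)\psi$ on $I'$. The claim follows by letting $\varepsilon\to0$ and exchanging the two solutions.

\smallskip
For small $\delta$, Claim~2 gives $M=0$, which contradicts the choice of $t_0$.
\end{proof}

\section{Nonuniqueness for the State-Dependent Sweeping Process}\label{sec:non}

In this section we assume \HL\ and construct two solutions whose difference follows, up to the memory term, linear flows $\dot w=-m\Lambda_\theta w$. The main task is to find a product of such flows with spectral radius greater than one.

Let $\cS_0$ be the set of all products
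\begin{equation}\label{eq:prod}
U=e^{-m_n\Lambda_{\theta_n}}\cdots e^{-m_1\Lambda_{\theta_1}},\qquad n\ge1,\quad m_j,\theta_j\in C^\infty(\Sigma),\quad m_j>0,\quad|\theta_j|<\mu.
\end{equation}
We call $\sum_j\|m_j\|_\infty$ the \emph{length} of the product. By Proposition~\ref{prop:pdo}, each $U\in\cS_0$ is compact from $L^2(\Sigma)$ to $C(\Sigma)$. Applying \eqref{eq:lower} and \eqref{eq:touch} at a maximum of $|w|$, we obtain
\begin{equation}\label{eq:sup}
\|Uv\|_\infty\le e^{C_1\,\mathrm{length}(U)}\|v\|_\infty,
\end{equation}
with $C_1$ independent of $U$. By density, the flows are strongly continuous on $C(\Sigma)$.

Let $\cS$ be the closure of $\cS_0$ in the operator norm of $C(\Sigma)$. It consists of compact operators and is stable under products. It contains $0=\lim_{t\to\infty}e^{-t\Lambda}$.

\subsection{Storing and Recovering a Profile}

The first lemma says that finitely many values can be kept fixed without disturbing the flow elsewhere.

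\begin{lemma}\label{lem:store}
Let $U\in\cS_0$, let $Z,Z'\subset\Sigma$ be finite and disjoint, let $\mathcal V\subset C(\Sigma)$ be finite, and let $\varepsilon>0$. There is $\hat U\in\cS_0$, of length at most that of $U$, such that for all $v\in\mathcal V$,
\[
|\hat Uv-v|<\varepsilon\ \text{ on }Z,\qquad|\hat Uv-Uv|<\varepsilon\ \text{ on }Z'.
\]
\end{lemma}

\begin{proof}
We may assume that $Z\ne\emptyset$ and, by \eqref{eq:sup}, that the functions $v$ are smooth. Write $U$ as in \eqref{eq:prod}. For small $\rho,\delta>0$, choose a smooth $\zeta\colon\Sigma\to[\delta,1]$ that equals $\delta$ on $Z_\rho$ and $1$ outside $Z_{2\rho}$. Define $\hat U$ by replacing each $m_j$ with $\zeta m_j$. Let $w$ and $\hat w$ be the two trajectories from $v$, with the $j$th factor acting during $[j-1,j]$. By \eqref{eq:sup}, $|\hat w-w|$ and $|\hat w-v|$ are bounded by a constant $M$ independent of $\rho$ and $\delta$.

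Put $\Theta:=1+\log^+(1/d_Z)$. For large $\omega$, let $H_j$ be the function $(\Lambda_{\theta_j}+\omega)^{-1}\sum_{z\in Z}\delta_z$ plus a large constant, where $\delta_z$ is the Dirac mass at $z$. By Proposition~\ref{prop:pdo}(b) and \eqref{eq:lower}, $H_j$ is smooth off $Z$, is comparable to $\Theta$, and satisfies $\cM_{\theta_j}H_j\ge-CH_j$ off $Z$. We prove by induction on $j$ that $e:=\hat w-w$ satisfies
\begin{equation}\label{eq:polar}
|e(j)|\le C_j\,\Theta/\log(1/\rho),
\end{equation}
with $C_j$ independent of $\rho$ and $\delta$. On $[j-1,j]$ consider
\[
B(t,x):=A\,e^{\gamma t}H_j(x)/\log(1/\rho),\qquad \gamma>0.
\]
Take $A$, independent of $\rho$ and $\delta$, so large that $B>|e|$ at time $j-1$ and $B>M$ on $Z_{2\rho}$. A first point $(t,x)$ at which $|e|=B$, say $e=B$, must have $x\notin Z_{2\rho}$. There $\dot e=-m_j\Lambda_{\theta_j}e$, and $\|e(t)\|_{L^1}\le\|B(t)\|_{L^1}\le CB(t,x)$. Hence \eqref{eq:lower} and \eqref{eq:touch} give $\gamma B\le\dot e\le C'B$, with $C'$ independent of $A,\gamma,\rho,\delta$. This is impossible for $\gamma>C'$, which proves \eqref{eq:polar}. We now fix $\rho$ so small that $|e(n)|<\varepsilon$ on $Z'$.

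Next, let $\chi\ge0$ be smooth, equal to $0$ on $Z$ and to $1$ outside $Z_\rho$. Compare $\pm(\hat w-v)$ with
\[
\frac{\varepsilon(1+t)}{n+2}+M\chi(x),\qquad 0\le t\le n.
\]
A first point of equality must lie in $Z_\rho$, where $\zeta=\delta$. There \eqref{eq:lower} and \eqref{eq:touch} give $\varepsilon/(n+2)\le C_\rho\delta$, which is false for small $\delta$. Hence $|\hat w(n)-v|<\varepsilon$ on $Z$.
\end{proof}

To recover the stored values we use a drift that changes sign at the points of $Z$. Fix $\alpha\in\,]0,1[$ such that $a\tan(\pi\alpha/2)<\mu b/2$, and set
\[
\varphi_z:=\min\{d(\cdot,z),d_0\}^\alpha.
\]

\begin{lemma}\label{lem:cusp}
There are $c>0$ and $d_1\in\,]0,d_0/2[$ such that
\[
\cM_\theta\varphi_z(x)\ge c\,d(x,z)^{\alpha-1}\qquad\text{if }\ 0<d(x,z)\le d_1\ \text{ and }\ \theta=\tfrac\mu2\sgn(x-z).
\]
\end{lemma}

\begin{proof}
The harmonic extension of $|x|^\alpha$ to the upper half-plane is, in polar coordinates $(\varrho,\vartheta)$,
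\[
\varrho^\alpha\,\frac{\cos(\alpha(\vartheta-\pi/2))}{\cos(\pi\alpha/2)}.
\]
Hence $|D||x|^\alpha=-\alpha\tan(\pi\alpha/2)|x|^{\alpha-1}$ on $\R\setminus\{0\}$. The truncation at $d_0$ and the part $O(1/d)$ of the kernel contribute bounded terms, because $\varphi_z$ is H\"older continuous. Therefore
\[
\cM_\theta\varphi_z(x)=\alpha\big(\mu b/2-a\tan(\pi\alpha/2)\big)\,d(x,z)^{\alpha-1}+O(1),
\]
uniformly in $z$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:read}
Let $\mathcal G\subset C(\Sigma)$ be finite and let $M,\varepsilon>0$. There is $h>0$ with the following property. Let $Z$ be a finite set with $d_Z\le h$, and let $(v_j,g_j)\in C(\Sigma)\times\mathcal G$ be finitely many pairs with $\|v_j\|_\infty\le M$ and $v_j\le g_j$ on $Z$. Then there is $R\in\cS_0$, of length at most $1$, such that $Rv_j\le g_j+\varepsilon$ on $\Sigma$ for all $j$.
\end{lemma}

\begin{proof}
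It suffices to treat smooth $g_j$ and to obtain the bound $g_j+3\varepsilon$. We shall take $R=e^{-m\Lambda_\theta}$ with $m\le1$. Let $w(t):=e^{-tm\Lambda_\theta}v_j$ and $e:=w-g_j$ for $0\le t\le1$. By \eqref{eq:sup} and \eqref{eq:lower}, there are $M'$ and $C_2$, depending only on $M$ and $\mathcal G$, such that
\begin{equation}\label{eq:e}
|e|\le M',\qquad\dot e\le m\,(C_2-\cM_\theta e).
\end{equation}
Choose $A$ with $A(c/2)^\alpha>M'$. Then choose $h\le d_1$ with $Ah^\alpha\le\varepsilon$ and $Ac\,h^{\alpha-1}\ge4C_2$.

Now let $Z$ and the pairs be given. Call a point a midpoint if it is halfway between two consecutive points of $Z$. Choose, in this order:
\begin{itemize}
\item $\rho>0$ such that $Z_\rho$ contains no midpoint and $v_j<g_j+\varepsilon$ on $Z_\rho$ for all $j$;
\item $t_1\in\,]0,1]$ such that $A\rho^\alpha t_1^{-\alpha}>M'$;
\item $\rho'\in\,]0,\rho/2[$ such that $A(2\rho')^\alpha t_1^{-1-\alpha}\le\varepsilon/2$.
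\end{itemize}
Let $\varphi$ be obtained from $d_Z^\alpha=\min_{z\in Z}\varphi_z$ by multiplication with a smooth cutoff that has values in $[0,1]$, vanishes near $Z$, and equals $1$ outside $Z_{\rho'}$.

We next choose the drift. If $x\notin Z_{\rho'}$ is not a midpoint and $z$ is the point of $Z$ nearest to $x$, then
\[
\cM_\theta\varphi(x)=\cM_\theta\varphi_z(x)+\int_\Sigma K_\theta^-(x,y)\,(\varphi_z-\varphi)(y)\,dy.
\]
The integral is nonnegative. Since $\varphi_z-\varphi$ grows linearly beyond a midpoint, the integral tends to $+\infty$ as $x$ approaches a midpoint, uniformly in $|\theta|\le\mu$. The first term stays bounded there. Take a smooth $\theta$ with $|\theta|\le\mu/2$ that equals $\frac\mu2\sgn(x-z)$ outside $Z_{\rho'}$ and outside sufficiently small neighborhoods of the midpoints. By Lemma~\ref{lem:cusp},
\begin{equation}\label{eq:phi}
\cM_\theta\varphi\ge c\,d_Z^{\alpha-1}\quad\text{at every point of }\Sigma\setminus Z_{\rho'}\text{ that is not a midpoint}.
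\end{equation}
Finally, let $m\colon\Sigma\to[\delta,1]$ be smooth, equal to $\delta$ on $Z_{\rho'}$ and to $1$ outside $Z_{2\rho'}$.

We claim that, for small $\delta>0$,
\[
e<B:=\varepsilon(1+t)+A(t+t_1)^{-\alpha}\varphi\qquad\text{on }[0,1]\times\Sigma.
\]
This proves the lemma, since $B(1,\cdot)\le3\varepsilon$. The inequality holds at $t=0$, and $\dot B\ge\varepsilon/2$ on $Z_{2\rho'}$. Let $(t,x)$ be a first point of equality, so that $\dot B\le\dot e$ there. The point $x$ is not a midpoint, because $e(t)$ is smooth and $B(t)$ has a concave corner at each midpoint.

If $x\in Z_{\rho'}$, then \eqref{eq:e} and \eqref{eq:touch} give $\varepsilon/2\le C\delta$ with $C$ independent of $\delta$. This is false for small $\delta$. If $x\notin Z_{\rho'}$, then \eqref{eq:e}, \eqref{eq:phi} and the choice of $h$ give
\[
\dot B\le\dot e\le-\tfrac12\,m(x)\,Ac\,(t+t_1)^{-\alpha}d_Z(x)^{\alpha-1}<0.
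\]
Hence $x\notin Z_{2\rho'}$ and $m(x)=1$. Since $\dot B\ge-A(t+t_1)^{-\alpha-1}d_Z(x)^\alpha$, we get $d_Z(x)/(t+t_1)\ge c/2$. But then $B(t,x)>M'\ge e(t,x)$, a contradiction.
\end{proof}

Together, these lemmas allow us to run several flows from the same initial state and to choose between their results point by point.

\begin{proposition}\label{prop:mix}
Let $U_1,\dots,U_n\in\cS$, and let $\chi_1,\dots,\chi_n\in C(\Sigma)$ be nonnegative with $\sum_j\chi_j\le1$. Then $\sum_j\chi_jU_j\in\cS$.
\end{proposition}

\begin{proof}
Since $0\in\cS$ and $\cS$ is closed, induction reduces the statement to the operator
\[
U:=\chi U_1+(1-\chi)U_2,\qquad U_1,U_2\in\cS_0,\quad\chi\in C(\Sigma;[0,1]).
\]
Put $l:=\mathrm{length}(U_1)+\mathrm{length}(U_2)+2$. In the two claims below, $\mathcal V\subset C(\Sigma)$ is a finite set with $\mathcal V=-\mathcal V$, and Lemma~\ref{lem:read} is applied with $M:=e^{C_1l}\max_{\mathcal V}\|v\|_\infty$.

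\claim{1}{If $Z_1,Z_2$ are finite and disjoint and $\varepsilon>0$, there is $W\in\cS_0$ of length at most $l-1$ such that $|Wv-U_iv|<\varepsilon$ on $Z_i$, for $i=1,2$ and $v\in\mathcal V$.}
Let $\varepsilon'>0$, and let $h$ be given by Lemma~\ref{lem:read} for the functions $v+\varepsilon'$ and the tolerance $\varepsilon'$. Choose a finite set $Z_0$, disjoint from $Z_1$, with $d_{Z_0}\le h$. Lemma~\ref{lem:store} gives $\hat U_1$ such that
\[
|\hat U_1v-v|<\varepsilon'\ \text{ on }Z_0,\qquad|\hat U_1v-U_1v|<\varepsilon'\ \text{ on }Z_1.
\]
Since $\mathcal V=-\mathcal V$, Lemma~\ref{lem:read} gives $R$ with $\|R\hat U_1v-v\|_\infty\le2\varepsilon'$. Now apply Lemma~\ref{lem:store} to the product $U_2R$, the sets $Z=Z_1$ and $Z'=Z_2$, and the functions $\hat U_1v$. Call the result $\hat U_2$, and put $W:=\hat U_2\hat U_1$. Then
\[
|Wv-U_1v|<2\varepsilon'\ \text{ on }Z_1,\qquad|Wv-U_2v|<(1+2\|U_2\|)\varepsilon'\ \text{ on }Z_2,
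\]
which proves the claim.

\claim{2}{Let $O\subset\Sigma$ be a finite union of arcs, let $U_O:=1_OU_1+1_{\Sigma\setminus O}U_2$, and let $\varepsilon>0$. There is $W\in\cS_0$ of length at most $l$ such that $\|Wv-U_Ov\|_{L^2}<\varepsilon$ for $v\in\mathcal V$.}
Each $U_Ov$ is piecewise continuous. Given $\varepsilon'>0$, there are therefore continuous functions $g_v\ge U_Ov+\varepsilon'$ with $\|g_v-U_Ov\|_{L^2}\le C\varepsilon'$. Take $h$ from Lemma~\ref{lem:read} for these functions and the tolerance $\varepsilon'$, and take a finite set $Z$ with $d_Z\le h$. Claim~1, applied to $Z\cap O$ and $Z\setminus O$, gives $W'$ with $W'v\le g_v$ on $Z$. Lemma~\ref{lem:read} then gives $R$ such that
\[
-g_{-v}-\varepsilon'\le RW'v\le g_v+\varepsilon'\quad\text{on }\Sigma.
\]
For small $\varepsilon'$, the operator $W:=RW'$ has the required property.

\smallskip
Choose finite unions of arcs $O_n$ with $1_{O_n}\to\chi$ weakly$^*$ in $L^\infty$. By Claim~2, the separability of $C(\Sigma)$ and \eqref{eq:sup}, there is a bounded sequence $W_n\in\cS_0$ such that $W_nv\to Uv$ weakly in $L^2$ for every $v\in C(\Sigma)$. The operator $S_\delta:=e^{-\delta\Lambda}\in\cS_0$ is compact from $L^2$ to $C(\Sigma)$. Hence $S_\delta W_n\to S_\delta U$ strongly on $C(\Sigma)$, and $S_\delta W_nS_\delta\to S_\delta US_\delta$ in norm. Thus $S_\delta US_\delta\in\cS$.

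Finally, $U$ is compact from $L^2$ to $C(\Sigma)$, while $S_\delta$ is self-adjoint on $L^2$ and tends strongly to the identity on both spaces. Therefore $S_\delta US_\delta\to U$ in norm as $\delta\to0$.
\end{proof}

\subsection{A Growing Cycle}

\begin{proposition}\label{prop:grow}
If $\ell(\mu)<0$, there are smooth positive functions $m_1,\dots,m_n$ and constants $\theta_1,\dots,\theta_n\in\{-\mu,\mu\}$ such that $e^{-m_n\Lambda_{\theta_n}}\cdots e^{-m_1\Lambda_{\theta_1}}$ has an eigenvalue of modulus greater than one.
\end{proposition}

\begin{proof}
For a nonempty union of components $\Sigma'$, define $\ell(\mu;\Sigma')$ by \eqref{eq:ell} with $\Sigma'$ in place of $\Sigma$, functions on $\Sigma'$ being extended by zero. Fix a minimal $\Sigma'$ with $\ell(\mu;\Sigma')<0$. Then, for every splitting $\Sigma'=\Sigma_1\cup\Sigma_2$ into disjoint nonempty unions of components,
\begin{equation}\label{eq:irr}
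|K_\mu|+|K_{-\mu}|\not\equiv0\quad\text{on }\Sigma_1\times\Sigma_2.
\end{equation}
Otherwise, take almost optimal functions $\psi_i$ for $\ell(\mu;\Sigma_i)\ge0$. The test functions $\delta\psi_1+\psi_2$ with $\delta\to0$ would give $\ell(\mu;\Sigma')\ge0$.

By Proposition~\ref{prop:mix}, the semigroup $\cS':=\{1_{\Sigma'}U:U\in\cS\}$ is contained in $\cS$. Fix $v_0\in C(\Sigma')$ that takes both signs on each component, and define on $\Sigma'$
\[
\psi_+:=\sup_{U\in\cS'}Uv_0,\qquad\psi_-:=\sup_{U\in\cS'}(-Uv_0),\qquad\psi:=\min\{\psi_+,\psi_-\}.
\]
These functions are lower semicontinuous with values in $[0,\infty]$, and $\psi_\pm\ge\pm v_0$. Compactness, a partition of unity and Proposition~\ref{prop:mix} show that, for $v\in C(\Sigma')$,
\begin{equation}\label{eq:dir}
v<\psi_\pm\ \text{ on }\Sigma'\quad\Longrightarrow\quad v<\pm Uv_0\ \text{ on }\Sigma'\ \text{ for some }U\in\cS'.
\end{equation}
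Our aim is to prove that $\psi\equiv\infty$.

\claim{1}{$\psi>0$ on $\Sigma'$, and the set $\{v\in C(\Sigma'):|v|\le\psi\}$ is invariant under $\cS'$.}
Let $-\psi_-\le v\le\psi_+$ and $\varepsilon>0$. By \eqref{eq:dir}, there are $U_1,U_2\in\cS'$ with $U_1v_0>v-\varepsilon$ and $U_2v_0<v+\varepsilon$. Put
\[
\chi_1:=\frac{(v-2\varepsilon)^+}{\max\{U_1v_0,\varepsilon\}},\qquad\chi_2:=\frac{(v+2\varepsilon)^-}{\max\{-U_2v_0,\varepsilon\}}.
\]
Then $\chi_1+\chi_2\le1$, and $(\chi_1U_1+\chi_2U_2)v_0$ differs from $v$ by at most $2\varepsilon$. Hence $\{v:-\psi_-\le v\le\psi_+\}$ is the closure of the orbit $\cS'v_0$, and so it is invariant. Applying this to $v$ and to $-v$ gives the stated invariance.

Suppose that $\psi_+(x)=0<\psi_+(y)$ and $d(x,y)<d_0$. Take a smooth $v\ne0$, supported near $y$, with $0\le v\le\psi_+$. Then $\Lambda v(x)<0$, so $e^{-t\Lambda}v(x)>0=\psi_+(x)$ for small $t>0$. This contradicts the invariance. Since $\psi_+$ is positive somewhere on each component, it is positive everywhere. The same argument applies to $\psi_-$.

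\claim{2}{Let $\phi\in C(\Sigma')$ satisfy $0\le\phi\le\psi$ and $\phi(x)=\psi(x)$, and let $\phi$ be of class $H^2$ near $x$. Then $\Lambda^\flat_\theta\phi(x)\ge0$ for all $\theta\in[-\mu,\mu]$.}
Approximating $\phi$ from below away from $x$, we may assume that $\phi\in H^2(\Sigma')$. By continuity, we may assume that $|\theta|<\mu$. Let $\zeta\colon\Sigma'\to[-1,1]$ be smooth and equal to $1$ near $x$. By Claim~1, $e^{-t\Lambda_\theta}(\zeta\phi)(x)\le\phi(x)$ for all $t>0$. Differentiating at $t=0$, we get
\[
0\le\Lambda_\theta(\zeta\phi)(x)=\Lambda_\theta\phi(x)+\int_{\Sigma'}K_\theta(x,y)(\zeta(y)-1)\phi(y)\,dy.
\]
The claim follows by letting $\zeta$ tend to $-1$ where $K_\theta(x,\cdot)>0$ and to $1$ elsewhere.

\claim{3}{Either $\psi\equiv\infty$, or $\psi$ is finite and belongs to $C^\alpha(\Sigma')$.}
For $z\in\Sigma'$ and $0<\rho\le d_1$, let $\phi:=(\rho^\alpha-\varphi_z)^+$. If $0<d(x,z)<\rho$ and $\theta=\frac\mu2\sgn(x-z)$, then \eqref{eq:lower}, \eqref{eq:touch} and Lemma~\ref{lem:cusp} give
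\[
\Lambda_\theta^\flat\phi(x)\le\Lambda_\theta\phi(x)\le C-c\rho^{\alpha-1}.
\]
Fix $\rho$ so small that the right-hand side is negative. The infimum of $\psi/\phi$ over $\{\phi>0\}$ is positive, and it is attained if it is finite. By Claim~2, it can then be attained only at $z$. In all cases,
\[
\psi(x)\ge\psi(z)\big(1-(d(x,z)/\rho)^\alpha\big)\qquad\text{for }d(x,z)<\rho.
\]
Hence, on each component, $\psi$ is either identically infinite or bounded and of class $C^\alpha$.

Let $\Sigma_1:=\{\psi<\infty\}$ and $\Sigma_2:=\{\psi=\infty\}$, and suppose that both are nonempty. By \eqref{eq:irr}, there are open arcs $O_i\subset\Sigma_i$ and $\theta\in\{\pm\mu\}$ such that $K_\theta$ does not vanish on $O_1\times O_2$. Take nonzero smooth functions $\phi_i\ge0$ supported in $O_i$, with $\phi_1$ scaled so that it touches $\psi$ from below at some $x\in O_1$. Then $\Lambda_\theta^\flat(\phi_1+s\phi_2)(x)\to-\infty$ as $s\to\infty$, contrary to Claim~2.

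\claim{4}{$\psi\equiv\infty$.}
Suppose instead that $\psi\in C^\alpha(\Sigma')$. Fix $\theta\in\{\pm\mu\}$ and regard $\Lambda^\flat_\theta$ as an operator on $\Sigma'$. For large $\omega$, set $R_\omega:=\omega(\omega+\Lambda_\theta^\flat)^{-1}$. Since $F_\theta$ is bounded from $L^2$ to $H^1$, the operator $R_\omega$ maps $H^1$ into $H^2$, and it tends strongly to the identity on $L^2$ as $\omega\to\infty$.

Let $g$ be smooth with $0\le g\le\psi$, and let $\phi:=R_\omega g$. At a minimum point of $\phi$ we have $(\omega+\Lambda_\theta^\flat1)\phi\ge\omega g\ge0$, so $\phi\ge0$. If $\phi/\psi$ had a maximum greater than $1$ at a point $x$, then Claim~2, applied to a multiple of $\phi$, would give $\Lambda^\flat_\theta\phi(x)\ge0$. This would imply $\phi(x)\le g(x)\le\psi(x)$, a contradiction. Thus $\phi\le\psi$.

Letting $g\to\psi$, we get $R_\omega\psi\le\psi$, that is,
\[
\Lambda_\theta^\flat R_\omega\psi=\omega(\psi-R_\omega\psi)\ge0.
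\]
Letting $\omega\to\infty$, we get $\Lambda_\theta^\flat\psi\ge0$ in the sense of distributions. Now $J_\varepsilon$ commutes with $a|D|+\theta b\,\partial$. The remaining part of $\Lambda^\flat_\theta$ is bounded from $C^{\alpha/2}$ to $C$, and $J_\varepsilon\psi\to\psi$ in $C^{\alpha/2}$. Consequently,
\[
\Lambda_\theta^\flat J_\varepsilon\psi=J_\varepsilon\Lambda_\theta^\flat\psi+o(1)\ge-o(1)\qquad\text{uniformly on }\Sigma',
\]
for both $\theta=\mu$ and $\theta=-\mu$. Since $J_\varepsilon\psi\ge\min\psi>0$, this gives $\ell(\mu;\Sigma')\ge0$, which is a contradiction.

\smallskip
By Claim~4 and \eqref{eq:dir}, there are $U_1,U_2\in\cS'$ with $U_2v_0<2v_0<U_1v_0$ on $\Sigma'$. With $\chi:=(2v_0-U_2v_0)/(U_1v_0-U_2v_0)$, the operator $\chi U_1+(1-\chi)U_2\in\cS$ maps $v_0$ to $2v_0$. Nonzero eigenvalues of compact operators are stable under small perturbations in norm \cite[Chapter~IV, \S3]{Kato}. Hence some $U\in\cS_0$ has an eigenvalue of modulus greater than one.

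It remains to replace the drifts by $\pm\mu$. Each generator in \eqref{eq:prod} can be written as
\[
m\Lambda_\theta=m_+\Lambda_\mu+m_-\Lambda_{-\mu},\qquad m_\pm:=\tfrac m2\big(1\pm\tfrac\theta\mu\big)>0.
\]
By Trotter's product formula \cite{Trotter}, $U$ is the strong limit on $L^2$ of products $U^{(k)}$ of the required form. Since $e^{-\delta\Lambda_\mu}$ is compact, $U^{(k)}e^{-\delta\Lambda_\mu}\to Ue^{-\delta\Lambda_\mu}$ in norm. Since $U$ is compact and the adjoint semigroup is strongly continuous, $Ue^{-\delta\Lambda_\mu}\to U$ in norm as $\delta\to0$. The stability of eigenvalues now finishes the proof.
\end{proof}

\subsection{Construction of Two Solutions}

We are ready for the second half of the criterion.

\begin{theorem}\label{thm:non}
Assume \HL\ and \HR, and let $\ell(\mu)<0$. There are functions $f_\pm$, Lipschitz from $I$ to $L^p(\Sigma)$ for every $p<\infty$ and vanishing at $t=0$, for which \eqref{eq:SP} has two different solutions with $\xi_0=0$. Both belong to $C^1(I;W^{1,p}(\Sigma))$ for every $p<\infty$. For both, $P$ and $Q$ are Lipschitz on $I\times\Sigma$, and $P+Q>0$ for $t>0$.
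\end{theorem}

\begin{proof}
Let $U$ be the product given by Proposition~\ref{prop:grow}. It is compact on $H^3(\Sigma)$, and its spectral radius there is $\gamma^{-2}$ for some $\gamma\in\,]0,1[$. Choose smooth functions $\omega_1,\dots,\omega_n\ge0$ of time, each with integral $1$, whose supports are disjoint and lie in this order inside $]\gamma T,T[$. Set
\[
m_\pm(t,x):=\sum_{j:\ \theta_j=\pm\mu}\omega_j(t)\,m_j(x)\qquad\text{for }\gamma T<t\le T,
\]
and extend these functions to $]0,T]$ by $m_\pm(\gamma t,x)=\gamma^{-1}m_\pm(t,x)$. They are $O(1/t)$, together with their derivatives in $x$.

Let $U(t,s)$, $0<s\le t\le T$, be the evolution operator of
\[
\dot w=-m_+\Lambda_\mu w-m_-\Lambda_{-\mu}w
\]
on $H^3$. Over each interval $[\gamma^{k+1}T,\gamma^kT]$ it equals $U$. By the spectral radius formula, $\|U(t,s)\|\le C(t/s)^{5/2}$. An eigenvector of $U$ for an eigenvalue of modulus $\gamma^{-2}$ generates a complex solution on all of $]0,T]$. Its real or imaginary part is a real solution $w_0\not\equiv0$ with $\|w_0(t)\|_{H^3}\le Ct^2$.

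To include the memory, consider the Banach space of continuous functions $w\colon\,]0,T]\to H^3$ for which $[w]_T<\infty$, where $[w]_t:=\sup_{s\le t}s^{-2}\|w(s)\|_{H^3}$. On this space define
\[
\mathcal Tw(t):=\int_0^tU(t,s)\,\cR w(s)\,ds.
\]
Then $[\mathcal Tw]_t\le C\int_0^ts^{-1/2}[w]_s\,ds$, so the Neumann series of $\mathcal T$ converges. The solution $w$ of $w+\mathcal Tw=w_0$ is not identically zero, and it satisfies
\begin{equation}\label{eq:w}
\dot w+\cR w=-m_+A-m_-B,\qquad A:=\Lambda_\mu w,\quad B:=\Lambda_{-\mu}w.
\end{equation}
We have $\|w(t)\|_{H^3}\le Ct^2$ and $\|\dot w(t)\|_{H^2}\le Ct$. Hence $A$ and $B$ are Lipschitz on $I\times\Sigma$ and vanish at $t=0$.

Now put
\[
s_1:=m_+A^--m_-B^+,\qquad s_2:=m_+A^+-m_-B^-.
\]
These functions belong to $C(I;W^{1,p})$ for every $p<\infty$. Let $\xi_i\in C^1(I;W^{1,p})$ solve the linear Volterra equation $\dot\xi_i+\cR\xi_i=s_i$ with $\xi_i(0)=0$. By \eqref{eq:w}, $\xi_1-\xi_2=w$.

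Let $\delta_\pm(t)$ be the distance from $t$ to the set of times at which $m_\pm\not\equiv0$. Then $\delta_\pm(0)=0$, and $\delta_++\delta_->0$ for $t>0$. Define
\[
P_1:=A^++\delta_+,\qquad P_2:=A^-+\delta_+,\qquad Q_1:=B^-+\delta_-,\qquad Q_2:=B^++\delta_-.
\]
Since $P_1-P_2=\Lambda_\mu w$ and $Q_1-Q_2=-\Lambda_{-\mu}w$, the functions
\[
f_+:=\Lambda_\mu\xi_i-P_i,\qquad f_-:=\Lambda_{-\mu}\xi_i+Q_i
\]
do not depend on $i$. They have the stated regularity.

Finally, if $s_1>0$ at a point, then $m_+>0$ and $A<0$ there, so $P_1=0$. If $s_1<0$, then $m_->0$ and $B>0$, so $Q_1=0$. In the same way, $s_2>0$ implies $P_2=0$, and $s_2<0$ implies $Q_2=0$. Thus both $\xi_1$ and $\xi_2$ solve \eqref{eq:SP}.
\end{proof}

\section{An Application to Coulomb Friction with Long Memory}\label{sec:app}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain. Its boundary is the disjoint union of a clamped part $\Gamma_D$ of positive length, a traction part $\Gamma_N$, and a contact part $\Gamma_C$. We write $\nu$ for the outer normal, $\tau$ for a unit tangent, $v_\nu$ and $v_\tau$ for the corresponding scalar components, and $\varepsilon(v)$ for the linearized strain. Let
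\[
V:=\{v\in H^1(\Omega;\R^2):v=0\text{ on }\Gamma_D\}.
\]

\paragraph{The mechanical model.} The stress is
\[
\sigma(t)=\mathcal A\varepsilon(u(t))+\int_0^t\beta(t-s)\,\mathcal A\varepsilon(u(s))\,ds,
\]
so $\beta=0$ gives linear elasticity. The loads are a body force $f_0$ and a surface force $f_2$, which may act on $\Gamma_C$ as well as on $\Gamma_N$. The foundation exerts a pressure $\mathsf p$ and a tangential reaction $\mathsf q$. With $\Sigma:=\Gamma_C$, the weak formulation is as follows.

\begin{problem}[Closed contact with Coulomb friction]\label{pb}
Find $u\in W^{1,1}(I;V)$, with $u(0)=u_0$ and $u_\nu=0$ on $\Gamma_C$, such that for a.e.\ $t$ there are $\mathsf p,\mathsf q\in X^*$ satisfying
\begin{gather*}
\int_\Omega\sigma:\varepsilon(v)=\int_\Omega f_0\cdot v+\int_{\Gamma_N\cup\Gamma_C}f_2\cdot v-\langle\mathsf p,v_\nu\rangle+\langle\mathsf q,v_\tau\rangle\qquad\text{for all }v\in V,\\
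-\mu\mathsf p\le\mathsf q\le\mu\mathsf p,\qquad\langle\mathsf q,\dot u_\tau\rangle+\mu\langle\mathsf p,|\dot u_\tau|\rangle=0.
\end{gather*}
\end{problem}

The last line is Coulomb's law, with no regularization. It implies $\mathsf p\ge0$. Thus the solutions of Problem~\ref{pb} are the solutions of the Signorini--Coulomb problem with zero gap for which the contact does not open.

\paragraph{Hypotheses on the data.}
\begin{enumerate}
\item[$(\mathcal H^{\Omega})$] The set $\Gamma_C$ is a nonempty union of connected components of $\partial\Omega$ of class $C^\infty$.
\item[$(\mathcal H^{\sigma})$] The tensor $\mathcal A$ is measurable, bounded, symmetric and uniformly positive definite. Near $\Gamma_C$ it is given by $\mathcal A\varepsilon=\lambda(\operatorname{tr}\varepsilon)\mathrm{Id}+2G\varepsilon$, with constants $G>0$ and $\lambda>-G$. Moreover, $\beta\in W^{1,1}(I;\R)$.
\item[$(\mathcal H^{\Gamma})$] One has $f_0\in W^{1,1}(I;L^2(\Omega)^2)$, $f_2|_{\Gamma_N}\in W^{1,1}(I;L^2(\Gamma_N)^2)$, and $f_2|_{\Gamma_C}\in W^{1,1}(I;L^p(\Gamma_C)^2)$ for every $p<\infty$.
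\end{enumerate}

For $\xi\in X$, let $\mathcal E\xi$ minimize the elastic energy among the fields in $V$ with trace $\xi\tau$ on $\Gamma_C$. The operators $\Lambda$ and $\Pi$ are defined by
\[
\int_\Omega\mathcal A\varepsilon(\mathcal E\xi):\varepsilon(v)=\langle\Lambda\xi,v_\tau\rangle-\langle\Pi\xi,v_\nu\rangle\qquad\text{for all }v\in V.
\]

\begin{lemma}\label{lem:dtn}
Under $(\mathcal H^\Omega)$ and $(\mathcal H^\sigma)$, hypothesis \HL\ holds with
\[
a=G\Big(1+\frac1\kappa\Big),\qquad b=G\Big(1-\frac1\kappa\Big),\qquad\text{where }\ \kappa:=\frac{\lambda+3G}{\lambda+G}>1.
\]
\end{lemma}

\begin{proof}
Symmetry is clear, and coercivity follows from Korn's inequality and the trace theorem. The operators $\Lambda$ and $-\Pi$ are entries of the Dirichlet-to-Neumann map of the elastic system on $\Gamma_C$. For a smooth collar of $\Gamma_C$, clamped on its other side, this map is classical of order one, and its principal symbol is that of the tangent half-plane (see \cite{Grubb,HW}). By regularity up to the boundary, the difference between the maps for $\Omega$ and for the collar sends $H^{1/2}$ into every $H^s$. Since the difference is symmetric, duality and interpolation show that it is smoothing.

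In the half-plane $\{x_2>0\}$, the decaying solution with boundary value $(\cos kx_1,0)$, $k>0$, is
\[
e^{-kx_2}\Big(\big(1-\tfrac{kx_2}{\kappa}\big)\cos kx_1,\ \tfrac{kx_2}{\kappa}\sin kx_1\Big).
\]
On the boundary it gives $-\sigma_{12}=ak\cos kx_1$ and $-\sigma_{22}=-bk\sin kx_1$. The principal parts are therefore $a|D|$ and $b\,\partial$.
\end{proof}

Thus \eqref{eq:ell} defines a number $\ell(\mu)$ that depends only on $\mu$, on the geometry and on $\mathcal A$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume $(\mathcal H^\Omega)$ and $(\mathcal H^\sigma)$, and let $\mu>0$.
\begin{enumerate}
\item[(a)] If $\ell(\mu)>0$, then for every $u_0\in V$ and all loads satisfying $(\mathcal H^\Gamma)$, Problem~\ref{pb} has at most one solution.
\item[(b)] If $\ell(\mu)<0$, then there are loads satisfying $(\mathcal H^\Gamma)$ for which Problem~\ref{pb} has two different solutions with $u_0=0$. One can take $f_0=0$, $f_2=0$ on $\Gamma_N$, and $f_2$ Lipschitz from $I$ to $L^p(\Gamma_C)^2$ for every $p<\infty$, with $f_2(0)=0$. For both solutions, $\mathsf p$ and $\mathsf q$ are Lipschitz on $I\times\Gamma_C$, and $\mathsf p>0$ for $t>0$.
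\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\in W^{1,1}(I)$ be the resolvent kernel defined by $r+\beta+r*\beta=0$. As in \cite{GTV}, we change the unknown to $z:=u+\beta*u$, so that $u=z+r*z$ and $\sigma=\mathcal A\varepsilon(z)$. The function $\xi:=z_\tau|_{\Gamma_C}$ then satisfies $\dot u_\tau=\dot\xi+\cR\xi$.

Let $z^0(t)$ be the elastic equilibrium under the given loads with $z^0=0$ on $\Gamma_D\cup\Gamma_C$, and let $\mathsf p^0,\mathsf q^0$ be its reactions. The equilibrium equation and the condition $u_\nu=0$ are equivalent to
\[
z=z^0+\mathcal E\xi,\qquad\mathsf q=\mathsf q^0+\Lambda\xi,\qquad\mathsf p=\mathsf p^0+\Pi\xi.
\]
With $P:=\mu\mathsf p+\mathsf q$ and $Q:=\mu\mathsf p-\mathsf q$, we have
\[
\langle\mathsf q,\dot u_\tau\rangle+\mu\langle\mathsf p,|\dot u_\tau|\rangle=\langle P,\dot u_\tau^+\rangle+\langle Q,\dot u_\tau^-\rangle.
\]
Hence Problem~\ref{pb} is equivalent to \eqref{eq:SP} with $f_\pm:=-\mathsf q^0\mp\mu\mathsf p^0$.

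Near $\Gamma_C$, elliptic regularity gives $z^0\in W^{1,1}(I;H^2)$. The reaction $\mathcal A\varepsilon(z^0)\nu-f_2$ therefore belongs to $W^{1,1}(I;L^p(\Gamma_C)^2)$ for every $p<\infty$. So \Hf\ holds, and (a) follows from Theorem~\ref{thm:uniq}.

If $f_0=0$ and $f_2=0$ on $\Gamma_N$, then $z^0=0$ and $f_\pm=f_2\cdot\tau\mp\mu f_2\cdot\nu$. Every pair $f_\pm$ arises in this way, so (b) follows from Theorem~\ref{thm:non}.
\end{proof}

In the two examples below, the whole body is homogeneous and isotropic, $\Gamma_N=\emptyset$, and $\beta\in W^{1,1}(I)$ is arbitrary. The first is a rigid circular pin in a clamped plate.

\begin{corollary}\label{cor:pin}
Let $\Omega=\{1<|x|<R\}$, $\Gamma_C=\{|x|=1\}$ and $\Gamma_D=\{|x|=R\}$. Then
\[
\lim_{R\to\infty}\ell(\mu)=b+\frac{2a}{\pi}\Big(\sqrt{1+\mu^2}-\mu\arsinh\mu\Big).
\]
The right-hand side has a unique positive zero $\mu_*$, and $\mu_*>3/2$. If $0<\mu<\mu_*$, then alternative (a) of Theorem~\ref{thm:main} holds for all sufficiently large $R$. If $\mu>\mu_*$, then alternative (b) holds for all sufficiently large $R$.
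\end{corollary}

\begin{proof}
By rotation invariance, $\Lambda_\theta^\flat$ is a convolution on the unit circle, so
\[
\int\Lambda_\theta^\flat\psi=(\Lambda_\theta^\flat1)\int\psi.
\]
Hence $\psi=1$ is optimal in \eqref{eq:ell}, and $\ell(\mu)=\min_\pm\Lambda^\flat_{\pm\mu}1$.

Consider first the exterior of the unit disc, with complex variable $z$ and polar angle $\vartheta$. For holomorphic $\phi$ and $\chi$, the Kolosov--Muskhelishvili formulas \cite{Musk} give an equilibrium displacement
\[
2G(u_1+iu_2)=\kappa\phi-z\overline{\phi'}-\overline\chi,
\]
whose traction on the circle is $i\partial_\vartheta(\phi+z\overline{\phi'}+\overline\chi)$. The boundary displacement $e^{in\vartheta}$ is obtained from
\[
\phi=0,\ \ \chi=-2Gz^{-n}\quad(n\ge0),\qquad\quad\phi=\tfrac{2G}{\kappa}z^n,\ \ \chi=-\phi'/z\quad(n<0).
\]
The traction is $2Gn\,e^{in\vartheta}$ in the first case and $\frac{2G}{\kappa}|n|\,e^{in\vartheta}$ in the second. A slip $\xi$ is the displacement $i\xi e^{i\vartheta}$. It follows that, for the exterior domain, $\Lambda$ has Fourier multiplier $a|k|+b$ for $k\ne0$ and $a+b$ for $k=0$, and $\Pi$ has multiplier $i(bk+a\sgn k)$. Therefore
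\begin{equation}\label{eq:ext}
\Lambda_\theta1=a+b,\qquad K_\theta(x,y)=\frac{a}{4\pi}\,(1-s^2-2\theta s),\qquad s:=\cot\frac{x-y}2.
\end{equation}
The roots of $1-s^2+2\mu s$ are $\mu\pm\sqrt{1+\mu^2}$, and their product is $-1$. Thus
\[
2F_{\pm\mu}1=\frac a\pi\int_\R\frac{(1-s^2+2\mu s)^+}{1+s^2}\,ds=\frac a\pi\Big(\pi-2\sqrt{1+\mu^2}+2\mu\arsinh\mu\Big).
\]
This gives the stated value of $\Lambda^\flat_{\pm\mu}1$ for the exterior domain.

We now pass to finite $R\ge2$. In polar components, the Dirichlet-to-Neumann maps are Fourier multipliers $\mathsf D_R(k)$ with Hermitian $2\times2$ values. The exterior solutions are bounded and have gradient $O(|x|^{-2})$, so logarithmic cutoffs approximate them in energy. Hence $\mathsf D_R(k)$ decreases to $\mathsf D_\infty(k)$ as $R\to\infty$. These solutions are also exponentially small in $|k|$ on $\{|x|\ge3/2\}$. Cutting them off there shows that $\mathsf D_2(k)-\mathsf D_\infty(k)$ decays exponentially. By dominated convergence, the kernel of $\mathsf D_R-\mathsf D_\infty$ tends to zero uniformly, which proves the limit.

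The function $\sqrt{1+\mu^2}-\mu\arsinh\mu$ has derivative $-\arsinh\mu$ and tends to $-\infty$. At $\mu=3/2$ it equals $1.802\ldots-1.792\ldots>0$. The remaining assertions follow.
\end{proof}

In the second example, a ring lies between a shaft and a housing and is fastened at one small spot.

\begin{corollary}\label{cor:zero}
For all $G>0$ and $\lambda>-G$, there are $R>1$ and a closed disc $B\subset\{1<|x|<R\}$ with the following property. If
\[
\Omega=\{1<|x|<R\}\setminus B,\qquad\Gamma_D=\partial B,\qquad\Gamma_C=\{|x|=1\}\cup\{|x|=R\},
\]
then $\ell(\mu)<0$ for every $\mu\ge0$. Consequently, for this body and every $\mu>0$, there is a load as in Theorem~\ref{thm:main}(b) for which Problem~\ref{pb} has two solutions.
\end{corollary}

\begin{proof}
By \eqref{eq:ext}, the kernel $K_0$ of the exterior domain is positive at antipodal points. Fix $R$ so large that the same holds for the annulus of Corollary~\ref{cor:pin}. Orient both circles counterclockwise, and let $\hat\Lambda$ be the tangential operator of the full annulus with slip on both circles. Its block on the inner circle is the operator $\Lambda$ of Corollary~\ref{cor:pin}. Hence there are smooth functions $\xi,\zeta$ with values in $[0,1]$ and disjoint supports in the inner circle such that $\langle\hat\Lambda\xi,\zeta\rangle>0$. The slip $\phi(x):=|x|\ge1$ is the trace of a rigid rotation, so $\langle\hat\Lambda\phi,\phi\rangle=0$.

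Now let $B$ shrink to an interior point. For every smooth slip $v$ we have $\langle\Lambda v,v\rangle\to\langle\hat\Lambda v,v\rangle$. Indeed, extension by zero into $B$ gives one inequality, and a logarithmic cutoff around $B$ gives the other in the limit. By polarization, the bilinear forms converge as well. Since $\langle F_0\phi,\phi\rangle\ge\langle\Lambda\xi,\zeta\rangle$, we obtain, for small $B$,
\[
\langle\Lambda_0^\flat\phi,\phi\rangle\le\langle\Lambda\phi,\phi\rangle-2\langle\Lambda\xi,\zeta\rangle<0.
\]
On the other hand, $\Lambda_0^\flat$ is symmetric with kernel $-|K_0|$. So, for every smooth $\psi>0$,
\[
\langle\Lambda_0^\flat\phi,\phi\rangle=\int_\Sigma\frac{\Lambda_0^\flat\psi}{\psi}\,\phi^2+\frac12\iint_{\Sigma\times\Sigma}|K_0(x,y)|\,\psi(x)\psi(y)\Big(\frac{\phi(x)}{\psi(x)}-\frac{\phi(y)}{\psi(y)}\Big)^2dx\,dy.
\]
It follows that $\ell(0)\|\phi\|_{L^2}^2\le\langle\Lambda_0^\flat\phi,\phi\rangle<0$. Since $\ell$ is nonincreasing, the proof is complete.
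\end{proof}

\end{document}
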